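# Avalanche sizes from linear response: a law for non-leaky excitatory networks that is sharp up to constants for all uniform connection topologies

Claude

*Autonomous unpublished manuscript*

## Abstract

Cortical activity is organized in avalanches, and the shape of their size distribution is the most common evidence for a critical state. Which property of the connectivity sets this shape has been understood only for special architectures. Here we address the question in the Eurich–Herrmann–Ernst model of uniformly driven, non-leaky integrate-and-fire units with non-negative and possibly directed couplings. We construct a function $\Phi(n)$ from traces of the linear response matrix. Whenever no unit distributes more than its threshold, the probability that an avalanche has size at least $n$ is at most an absolute constant times $\Phi(n)$. A matching lower bound holds, up to a constant fraction of the cutoff size, in every vertex-transitive network. It extends to all *uniform* networks, whose units have equal total weights and comparable response norms. No assumption on geometry, range or degree is made. In undirected uniform networks the tail is thus an explicit function of the eigenvalues, up to constants, and spectral dimension $d>2$ gives the size exponent $2-2/\min(d,4)$, with a logarithmic correction at $d=4$. Up to constants, the tails of vertex-transitive networks below the cutoff are exactly those with local exponents between $1$ and $3/2$. For vertex-transitive networks with a power-law response and bounded reverberation, we also obtain the duration exponent and the crackling noise relation.

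## I. INTRODUCTION

Spontaneous activity in cortical tissue comes in cascades of widely varying size. Their size distribution is often close to a power law with exponent $3/2$, the value for a critical branching process [1]. This exponent, together with the crackling noise relation between sizes and durations [2,3], has become a standard test for criticality in the brain.

A branching process omits two features of a network. Activity can return to its origin along loops, and different branches can converge on the same neuron. Theories for locally tree-like networks [4] neglect both effects. To interpret a measured distribution, one needs to know when these effects matter and what they turn the distribution into.

The model of Eurich, Herrmann and Ernst (EHE) [5] is well suited to this question. Schünemann, Ernst and Kesseböhmer [6] computed the probability of every individual avalanche for arbitrary non-negative couplings $W$, and expressed the mean size through the response matrix $M=(\mathbb 1-W)^{-1}$. The size distribution remained a sum over exponentially many assemblies. They evaluated it for a few simple networks, and for planar networks they found numerically that its slope changes with the coupling range. They also proposed that collective events are governed by the Laplacian spectrum.

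The EHE model is a continuous Abelian sandpile [7]. Its avalanches correspond to sandpile waves, which are trees in a random spanning forest [8]. Wave exponents on lattices and fractals were predicted by scaling arguments [9,10], and directed lattices were solved in [11]. Rigorous results for undirected graphs have been obtained one geometry at a time. After the bounds of [12], Hutchcroft [13] proved the tail $n^{-1/2}$ for a large class of high-dimensional graphs. Hutchcroft and Sousi [14] proved the upper bound $n^{-1/2}(\log n)^{1/2+o(1)}$ on $\mathbb Z^4$, and Li, Liu and Shiraishi [15] obtained $n^{-1/3+o(1)}$ on $\mathbb Z^3$. A hierarchical lattice is treated in [16]. On general graphs the spectrum determines the number of trees [17], and on transitive graphs branch lengths have been related to tree sizes [18]. These results do not give the size distribution of a general network.

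Here we show that in uniform networks the whole tail below the cutoff is given, up to constants, by a one-parameter minimization over traces of the response matrix. The upper bound needs no uniformity, only a bound on the outgoing weights. The estimates hold for finite, weighted and directed networks at any distance from criticality. A single argument covers low, critical and high dimensions, as well as the crossovers between them.

We first recall the model and state the main result. We then derive its consequences for critical exponents and apply it to planar and layered networks. The proofs are collected in the Appendix.

## II. MODEL STRUCTURE AND DYNAMICS

There are $N$ units $i\in[N]$, with states in $[0,1)$ and threshold $1$. At each slow time step a uniformly chosen unit receives an input $u_0>0$. A unit $j$ that reaches threshold fires: its state drops by $1$, and each unit $i$ receives $w_{ij}\ge0$. Firing proceeds in generations $a_1=\{k\},a_2,\dots,a_D$ until all units are below threshold. As in [6] we assume

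$$u_0+\sum_j w_{ij}<1\quad\text{for all }i, \tag{1}$$

so that no unit fires twice in an avalanche. The *assembly* is $I=a_1\cup\dots\cup a_D$, the *size* is $S=|I|$, and $D$ is the *duration*.

We use the invariant measure of [6], which is uniform on the inhabited region of state space. It is shown there that an input to $k$ starts an avalanche with probability $u_0M_{kk}$, and that this avalanche has the law

$$\mathbb P_k(a_1,\dots,a_D)=\frac{\det\big(\mathbb 1-\operatorname{diag}(W\mathbf 1_I)-W\big)_{[N]\setminus I}}{\det(\mathbb 1-W)_{[N]\setminus\{k\}}}\prod_{j=2}^{D}\prod_{i\in a_j}\sum_{l\in a_{j-1}}w_{il}. \tag{2}$$

Subscripts denote principal submatrices, and $\mathbf 1_I$ is the indicator vector of $I$. Moreover $\mathbb P_k(x\in I)=M_{xk}/M_{kk}$. A non-empty avalanche therefore has the law

$$\mathbb P=\sum_k\frac{M_{kk}}{\operatorname{tr}M}\,\mathbb P_k .$$

Raising all thresholds by $q\ge0$ changes the response matrix to

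$$M_q=\big((1+q)\mathbb 1-W\big)^{-1}.$$

We distinguish three nested classes of networks.

- A network is **non-amplifying** if $\sum_i w_{ij}\le1$ for all $j$. By (1), every undirected network ($W=W^T$) is non-amplifying.
- It is **$\kappa$-uniform** if all row and column sums of $W$ equal the same number $1-\varepsilon$ and, for each $q\geq 0$, the squared Euclidean norms of all rows and columns of $M_q$ agree within a factor $\kappa$. The number $\varepsilon$ is the distance from criticality.
- It is **vertex-transitive** if any unit can be mapped to any other by a permutation that preserves $W$. Such a network is $1$-uniform.

The last class contains all translation-invariant couplings on finite groups, of any range and with any directional bias. Uniformity also holds without symmetry. One example is an undirected network with constant row sums and a spectral gap, where $\kappa$ depends only on the gap.

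We write $\|A\|^2=\sum_{ij}A_{ij}^2$. The symbols $\lesssim$ and $\asymp$ denote bounds up to constant factors. These factors, and the constants $c,C$, depend only on $\kappa$ and on the exponents and constants named in the hypotheses. They never depend on $N$, $\varepsilon$ or $n$. By a size exponent $\tau$ we mean a tail $\mathbb P(S\ge n)\asymp n^{1-\tau}$, and the duration exponent $\tau_D$ is defined likewise.

## III. ANALYSIS OF AVALANCHE DISTRIBUTIONS

### A. Traces of the response matrix control the size distribution

Define

$$R(q)=q\operatorname{tr}\!\big[M(M_q+M_q^T)\big],\qquad \Phi(n)=\frac1{\operatorname{tr}M}\,\inf_{q>0}\Big\{\frac N{nq}+R(q)\Big\}. \tag{3}$$

The two parts of $R$ measure the two effects that a branching process omits. The trace of $MM_q$ counts closed loops. The trace of $MM_q^T$ counts pairs of paths that leave one unit and converge on another.

Along with the tail we consider $\Theta(n)=\mathbb E\min(1,S/n)$. Up to a constant factor, this is the probability that an avalanche is seen by at least one of $N/n$ randomly placed electrodes.

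**For every non-amplifying network** we prove (Theorem B.4)

$$\mathbb P(S\ge n)\le\Theta(n)\le10^3\,\Phi(n),\qquad 1\le n\le N. \tag{4}$$

For the converse, let

$$\nu(q)=\frac N{(\varepsilon+q)^2\|M_q\|^2},\qquad n_c=\nu(0).$$

In a vertex-transitive network, $\nu(q)$ is the participation ratio of a column of $M_q$, that is, the effective number of units that respond to a local input.

**For every $\kappa$-uniform network** we prove (Theorem C.3)

$$\Theta(n)\ge\frac{\Phi(n)}{53\kappa^2}\quad(1\le n\le n_c), \qquad\qquad \mathbb P(S\ge n)\asymp\Phi(n)\quad(1\le n\le c\,n_c). \tag{5}$$

The scale $n_c$ is the cutoff of the distribution, in the sense that $\mathbb ES^2/\mathbb ES\asymp n_c$. For vertex-transitive networks all constants are absolute.

### B. Large avalanches measure the running time of a random walk algorithm

An avalanche has the law of a tree in a random spanning forest. Wilson's algorithm [19] builds this forest from loop-erased random walks. If the algorithm is started from the electrodes only, its expected running time equals $\operatorname{tr}M$ times the probability that an avalanche reaches an electrode (Lemma A.3).

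To bound this time, we test the growing forest with independent walks of length about $1/q$, which we call probes. Consider a walk of the algorithm that lasts much longer than $1/q$. Either it spends much of its time in long loops, or its loop erasure meets many probes that had not been met before. Over the whole run, both the time in long loops and the suitably weighted supply of probes are at most $R(q)$. Hence $m$ walks take a total time of order at most $m/q+R(q)$, which is the expression in (3).

The argument uses an exchange of continuations due to Lyons, Peres and Schramm [20]. The two global budgets take the place of the lattice estimates in earlier work.

## IV. STRUCTURE-FUNCTION RELATION FOR CRITICAL EXPONENTS

### A. In undirected uniform networks the eigenvalues determine the tail

Let $W$ be symmetric and $\kappa$-uniform. Let $m_1\ge\dots\ge m_N$ be the eigenvalues of $M$, and put $p=\lceil N/n\rceil$. For $1\le n\le cn_c$ (Corollary D.1),

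$$\mathbb P(S\ge n)\asymp\frac{\sum_{i\le p}m_i+\big(p\sum_{i>p}m_i^2\big)^{1/2}}{\sum_i m_i}. \tag{6}$$

The first term is the share of the total response carried by the $N/n$ slowest modes. The second is the contribution of the remaining modes, and it produces the mean-field law. For size statistics in uniform networks, this makes the proposal of [6] precise.

Say that the network has spectral dimension $d$ if $m_i\asymp\big(\varepsilon+(i/N)^{2/d}\big)^{-1}$, with $\varepsilon\le1/2$. The number $d$ need not be an integer. Then (6) becomes

$$\mathbb P(S\ge n)\asymp\begin{cases}\log\!\big(1+\tfrac1{n\varepsilon}\big)\big/\log\tfrac1\varepsilon,& d=2,\\ n^{-(1-2/d)},&2<d<4,\\ n^{-1/2}(\log 2n)^{1/2},&d=4,\\ n^{-1/2},&d>4.\end{cases} \tag{7}$$

These agree with the predictions of [9,10] and with the lattice results of [13–15]. In particular, the logarithmic correction at $d=4$ is a consequence of the spectrum alone.

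### B. In directed uniform networks the participation ratio sets the exponent

Let $W$ be $\kappa$-uniform, directed or not, and suppose that

$$\nu(q)\asymp(\varepsilon+q)^{-\gamma}\quad(0\le q\le1),\qquad\text{where }1<\gamma\le2. \tag{8}$$

Then (Corollary D.2)

$$\mathbb P(S\ge n)\asymp n^{-(1-1/\gamma)}\quad(1\le n\le c\,\varepsilon^{-\gamma}),\qquad\text{so that }\tau=2-1/\gamma. \tag{9}$$

### C. Exactly the local exponents between 1 and 3/2 occur

Call a positive function $f$ on $[1,n_0]$ *admissible* if $f(1)=1$, $f$ is non-increasing, and $\sqrt n f(n)$ is non-decreasing.

The tail of every vertex-transitive network agrees on $[1,cn_c]$ with an admissible function, up to absolute constants. Conversely, every admissible function is, up to absolute constants, the tail of an undirected vertex-transitive network of nested modules (Corollary D.3). In this class, the connectivity can lower the exponent at any chosen scale, but it cannot raise it above $3/2$.

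### D. Bounded reverberation implies the crackling noise relation

Let $W$ be vertex-transitive and satisfy (8). Then $\mathbb P(D>t)\lesssim t^{1-\gamma}$ for all $t\ge1$.

Suppose in addition that reverberation is bounded, meaning $\operatorname{tr}M^2\lesssim N$. This limits loops but allows strong convergence. Then for some constant $C>1$ and all $1\le t\le c/\varepsilon$ (Theorem E.1),

$$\mathbb P(D>t)\asymp t^{1-\gamma},\qquad \mathbb E(S\mid t<D\le Ct)\asymp t^\gamma. \tag{10}$$

Thus $\tau_D=\gamma$, and the crackling noise relation $(\tau_D-1)/(\tau-1)=\gamma$ holds. The mean-field values $(3/2,2,2)$ of the three exponents form the endpoint $\gamma=2$ of a one-parameter family.

## V. APPLICATION TO STRUCTURALLY SIMPLE NETWORKS

### A. Planar network with limited coupling range

Consider the $L\times L$ periodic grid of [6]. Each unit is coupled equally to all other units within maximum-norm distance $l$, where $2l+1\le L$, and the total weight is $1-\varepsilon$. Assume $l^2/L^2\le\varepsilon\le1/2$. Then $n_c\asymp\min(\varepsilon^{-2},l^2/\varepsilon)$, and for $1\le n\le cn_c$,

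$$\mathbb P(S\ge n)\asymp\frac{n^{-1/2}+l^{-2}\log\big(1+l^2/(n\varepsilon)\big)}{1+l^{-2}\log(1/\varepsilon)}, \tag{11}$$

with constants independent of $l$ (Corollary D.1).

In this regime there is no exponent that depends on the range. The tail is a superposition of the mean-field law and a logarithmic law, which corresponds to $\tau=1$. The range only sets their relative weight. This suggests that the range-dependent slopes observed in [6] are a crossover.

### B. Layered networks

Arrange $H$ layers of $N_0$ units in a ring. Let each layer drive the next through $(1-\varepsilon)P$, where $P$ is a vertex-transitive stochastic matrix. The number $c_t=\|P^t\|^2/N_0$ is the probability that two independent walks with a common start coincide after $t$ layers, and it is non-increasing in $t$. As $H\to\infty$, the Neumann series gives

$$\frac{\operatorname{tr}M^2}N\to1,\qquad \frac{\|M_q\|^2}N\to\sum_{t\ge0}\frac{(1-\varepsilon)^{2t}}{(1+q)^{2t+2}}\,c_t .$$

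If $c_t\asymp(1+t)^{-a}$ for $t\le1/\varepsilon$, with $0<a<1$, then (9) and (10) hold for large $H$ with $\gamma=1+a$. Short-range one-dimensional layers have $a=1/2$, which gives the exponents $\tau=4/3$ and $\tau_D=3/2$ of [11]. The undirected cubic lattice also has $\gamma=3/2$, which explains why these two networks share their size exponent.

## VI. DISCUSSION

We have reduced the avalanche size distribution of uniform EHE networks, up to constants, to the same matrix that gives their firing rates.

*Implications for measured exponents.* In this model an exponent below $3/2$ is compatible with criticality, and it reports how widely the linear response is spread. An exponent above $3/2$, sustained over arbitrarily wide ranges below the cutoff, requires a departure from uniformity or from the model.

*Heterogeneous networks.* The upper bound (4) allows arbitrary heterogeneity among non-amplifying networks. Since $R(q)\le2q\|M\|^2$, it gives $\mathbb P(S\ge n)\lesssim n^{-1/2}$ whenever $\|M\|^2\lesssim N$. The lower bound needs some uniformity. Adding many unconnected units makes large avalanches arbitrarily rare, whereas $\Phi(n)\gtrsim n^{-1/2}$ always holds.

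*Limitations and perspectives.* Our results concern tails rather than point probabilities. The constants are not optimized and are too large for fitting data. We do not determine the duration law when reverberation is unbounded, as on the cubic lattice, where it involves the length of loop-erased walks [15]. Leak and inhibition are not covered.

## VII. APPENDIX

Section A relates avalanches to Wilson's algorithm. Sections B and C prove the upper and lower bounds. Section D evaluates $\Phi$, and Section E treats durations.

### A. Avalanches as trees of a random forest

Let each unit $i$ independently choose the parent $j$ with probability $w_{ij}$, or be a root with probability $r_i=1-\sum_jw_{ij}$. Conditioning on the absence of cycles, including self-loops, defines the random forest $F(W)$. By the matrix-tree theorem, the forests on a set $J$ with root weights $r'_i$ have total weight

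$$\det\Big(\operatorname{diag}\big(r'_i+\textstyle\sum_{j\in J}w_{ij}\big)-W\Big)_J .$$

Let $W^U$ be $W$ with the rows in $U$ set to zero. Then $F(W^{\{k\}})$ is $F(W)$ conditioned on $k$ being a root, an event of probability $r_kM_{kk}$. Let $T_k(W)$ be the tree of $k$ in $F(W^{\{k\}})$. The following is the wave–forest correspondence of [8] in the present setting.

**Lemma A.1.** *The levels of $T_k(W)$ have the law $\mathbb P_k$.*

*Proof.* The levels are $a_1,\dots,a_D$ exactly when each $i\in a_j$, $j\geq2$, has its parent in $a_{j-1}$ and the units outside $I$ form a forest among themselves. The first condition gives the product in (2), and the second gives the determinant in the numerator. The denominator is the normalization. ∎

A *walk* steps from $i$ to $j$ with probability $w_{ij}$ and dies with probability $r_i$. The walk *killed on $U$* is the sequence $X=(X_0,\dots,X_{\zeta-1})$ of units visited before it dies or enters $U$. It is empty if it starts in $U$. Its Green function is $G_U=(\mathbb 1-W_{[N]\setminus U})^{-1}$, extended by zeros. We write $\mathrm{LE}(X)$ for its chronological loop erasure.

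We use Wilson's theorem [19] in two forms.

1. Start with $U=\emptyset$. From each of the units $z_1,z_2,\dots$ in turn, run a walk killed on $U$ and add its loop erasure to $U$. This generates the branches of $F(W)$ that lead from these units to their roots.
2. Give each unit an infinite stack of independent choices. As long as the top choices contain a cycle, discard the choices on that cycle. The result does not depend on the order of removals and has the law of $F(W)$.

The next lemma is a version of a known domination property [22].

**Lemma A.2.** *If $0\le W'\le W$ entrywise, there is a coupling in which $T_k(W')$ is a subtree of $T_k(W)$.*

*Proof.* In the stacks for $W^{\{k\}}$, independently replace each choice $i\to j$ by "root" with probability $1-w'_{ij}/w_{ij}$. This gives stacks for $W'^{\{k\}}$. Every cycle removed from the modified stacks can also be removed from the original ones. After these removals, the choices forming $T_k(W')$ are on top in both systems. They lead to the root $k$, so they never belong to a later cycle. ∎

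The probability of a walk factorizes over its loops. Given $\mathrm{LE}(X)=(v_0,v_1,\dots)$, the walk therefore consists of independent loops at $v_0,v_1,\dots$, joined by single steps. The loop at $v=v_b$ ends at the last visit to $v$ and avoids $V=U\cup\{v_0,\dots,v_{b-1}\}$. Its law is its weight divided by $G_V(v,v)$. Its expected number of time points is

$$\sum_y\frac{G_V(v,y)G_V(y,v)}{G_V(v,v)}=\operatorname{tr}G_V-\operatorname{tr}G_{V\cup\{v\}}. \tag{12}$$

The equality follows by splitting paths from $y$ to $y$ at their first visit to $v$. Summing along the loop erasure gives (compare [21])

$$\mathbb E[\zeta\mid \mathrm{LE}(X)]=\operatorname{tr}G_U-\operatorname{tr}G_{U\cup \mathrm{LE}(X)}. \tag{13}$$

**Lemma A.3.** *Let $\zeta_1,\dots,\zeta_m$ be the lengths of the walks in Wilson's algorithm from $Z=\{z_1,\dots,z_m\}$. Then*

$$\operatorname{tr}M\cdot\mathbb P(I\cap Z\ne\emptyset)=\mathbb E(\zeta_1+\dots+\zeta_m).$$

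*Proof.* Consider a configuration of the branches from $Z$, with vertex set $U$ and weight $w$. In $F(W)$ it has probability $w\det(\mathbb 1-W)_{[N]\setminus U}/\det(\mathbb 1-W)$. If $k\notin U$, its probability in $F(W^{\{k\}})$ is the same expression with $k$ deleted from both determinants. By Cramer's rule, this multiplies it by $G_U(k,k)/M_{kk}$.

The tree $T_k$ misses $Z$ exactly when these branches avoid $k$. Hence $M_{kk}\mathbb P_k(I\cap Z=\emptyset)=\mathbb E\,G_U(k,k)$. Sum over $k$ and apply (13) to each walk. ∎

### B. Upper bound for non-amplifying networks

Fix $q>0$, and put $s=1/(1+q)$ and $\delta=1-s$. Let $G'_U$ be the Green function of $sW$ killed on $U$. Put $K_U=\delta G'_U$ and $K=K_\emptyset=qM_q$. All row and column sums of $K_U$ are at most $1$.

**The loop budget.** Let $\Lambda(U)=\operatorname{tr}(G_U-G'_U)\ge0$. The resolvent identity gives, entrywise,

$$G_U-G'_U=G_UWK_U\le G_UK_U. \tag{14}$$

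In particular $\Lambda(\emptyset)\le\operatorname{tr}(MK)\le R(q)$.

**The probe budget.** A *probe* is a finite path $\omega=(\omega_0,\dots,\omega_l)$, $l\ge0$, with weight

$$\mu(\omega)=\delta^2s^l\prod_{j<l}w_{\omega_j\omega_{j+1}}.$$

Marking a time $j$ splits this weight into a *past* factor $\delta s^j\prod w$ and a *future* factor $\delta s^{l-j}\prod w$. The pasts ending at a given unit have total weight at most $1$, and so do the futures starting there. Define

$$\mathcal E(\omega)=\sum_{j,j'}M(\omega_j,\omega_{j'}),\qquad \Psi(U)=\sum_{\omega\cap U\ne\emptyset}\mu(\omega)\,\delta\,\mathcal E(\omega).$$

Splitting a probe at two marked times gives

$$0\le\Psi(U)\le\sum_{y,z}K(y,z)\big(M(y,z)+M(z,y)\big)=R(q).$$

Now fix $U$. Let $X$ start at a uniformly chosen unit of $[N]$ and be killed on $U$. Put

$$U^+=U\cup\mathrm{LE}(X),\qquad h(y)=\sum_xG_U(x,y),\qquad t=\mathbb E\zeta=\frac1N\sum_yh(y).$$

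The expected number of visits of $X$ to $y$ is $h(y)/N$. The first lemma concerns the past of a probe that crosses $X$. For $y\notin U$ let

$$\pi(y)=\sum_{x:\,h(x)\ge h(y)/2}K_U(x,y)\in[0,1].$$

**Lemma B.1.** $\ \mathbb E\sum_{i<\zeta}\big(1-\pi(X_i)\big)\le t/4+19/\delta$.

*Proof.* Put $g=\delta h$. For $y\notin U$, let $\xi_y$ be a random variable that equals $g(x)$ with probability $K_U(x,y)$, and $0$ with the remaining probability. Then $1-\pi(y)=\mathbb P(\xi_y<g(y)/2)$. Summing the columns in (14) gives $g(y)\le1+\mathbb E\xi_y$.

Let $f(a)=a\log a-a+1$ for $a\ge1$, and $f=0$ on $[0,1]$. This function is non-negative and convex, with $f'=\log_+$. Hence

$$B(a,b)=f(a)-f(b)-f'(b)(a-b)\ge0.$$

The row sums of $K_U$ are at most $1$, so $\sum_y\mathbb Ef(\xi_y)\le\sum_xf(g(x))$. Therefore

$$\sum_y\mathbb EB(\xi_y,g(y))\le\sum_yf'(g(y))\big(g(y)-\mathbb E\xi_y\big)\le\sum_y\log_+g(y).$$

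If $b\ge2$ and $a\le b/2$, then $B(a,b)\ge B(b/2,b)=\frac b2(1-\log2)\ge b/7$. It follows that

$$\sum_yg(y)(1-\pi(y))\le\sum_y\big(2+7\log_+g(y)\big)\le\sum_y\big(g(y)/4+19\big).$$

Divide by $\delta N$. ∎

The second lemma concerns the future of the probe. For $i<\zeta$, consider the total weight of the futures that start at $X_i$, avoid $U$ and meet $\mathrm{LE}(X)$. Let $\psi_i$ be its conditional expectation given $X_0,\dots,X_i$.

**Lemma B.2.** *There are $\varphi_i\in[0,1]$ with $\psi_i\ge\varphi_i^2/2$ and*

$$\mathbb E\sum_{i<\zeta}(1-\varphi_i)\le1/\delta+\mathbb E\big[\Lambda(U)-\Lambda(U^+)\big].$$

*Proof.* Write $\mathrm{LE}(X_0,\dots,X_i)=(v_0,v_1,\dots)$. Let $b$ be the smallest index such that $v_b$ is visited at a time $\ge i$, and let $i+\rho_i$ be the first such time. Then $v_0,\dots,v_b$ is an initial segment of $\mathrm{LE}(X)$, and time $i$ belongs to the loop of $X$ at $v_b$.

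Let $\sigma$ be independent of $X$, with $\mathbb P(\sigma=j)=\delta s^j$ for $j\ge0$. Call the continuation of $X$ after time $i$, together with $\sigma$, *good* if $\rho_i\le\sigma<\zeta-i$. Let $\varphi_i$ be the probability of this event given $X_0,\dots,X_i$.

Take an independent second continuation, with its own $\tilde\sigma$ and $\tilde b$. Its first $\tilde\sigma$ steps, on the event that it survives them, have exactly the weights of the probe futures that avoid $U$. If both continuations are good and $\tilde b\le b$, this future visits $v_{\tilde b}\in\mathrm{LE}(X)$. By exchangeability, as in [20], that event has probability at least $\varphi_i^2/2$.

For the second claim, note that

$$\mathbb E\sum_{i<\zeta}(1-\varphi_i)\le\mathbb E\sum_{i<\zeta}s^{\zeta-i}+\mathbb E\sum_{i<\zeta}(1-s^{\rho_i}).$$

The first sum is at most $1/\delta$. For the second, condition on $\mathrm{LE}(X)$ and consider the loop at $v$ that avoids $V$. Split it at time $i$ and at time $i+\rho_i$. Summing over the times $i$ of this loop, we get

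$$\mathbb E\sum_is^{\rho_i}=\sum_yG_V(v,y)\frac{G'_V(y,v)}{G'_V(v,v)}\ge\operatorname{tr}G'_V-\operatorname{tr}G'_{V\cup\{v\}}.$$

The fraction is the generating function of the first passage from $y$ to $v$. The inequality uses $G_V\ge G'_V$ and (12) for $sW$. Subtracting this from (12) shows that the loop contributes at most $\Lambda(V)-\Lambda(V\cup\{v\})$. These terms telescope along $\mathrm{LE}(X)$. ∎

**Proposition B.3.** *For every $U$,*

$$t\le84/\delta+8\,\Delta_\Lambda+512\,\Delta_\Psi,$$

*where $\Delta_\Lambda=\mathbb E[\Lambda(U)-\Lambda(U^+)]$ and $\Delta_\Psi=\mathbb E[\Psi(U^+)-\Psi(U)]$.*

*Proof.* Call a probe *new* if it avoids $U$ and meets $\mathrm{LE}(X)$. Put

$$\Sigma=\mathbb E\sum_{\omega\text{ new}}\mu(\omega)\,\#\big\{(i,j):X_i=\omega_j,\ h(\omega_0)\ge h(\omega_j)/2\big\}.$$

Split the probe at $j$. Since $\pi\varphi^2\ge1-(1-\pi)-2(1-\varphi)$, Lemmas B.1 and B.2 give

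$$\Sigma\ge\frac12\,\mathbb E\sum_{i<\zeta}\pi(X_i)\varphi_i^2\ge\frac{3t}8-\frac{21}{2\delta}-\Delta_\Lambda. \tag{15}$$

For an upper bound, call a time $j$ of $\omega$ *heavy* if $\sum_{j'}M(\omega_j,\omega_{j'})>16\,\delta\mathcal E(\omega)$, and *light* otherwise. A probe has at most $1/(16\delta)$ heavy times. The probes starting at a given unit have total weight at most $\delta$. The heavy times therefore contribute at most

$$\sum_\omega\mu(\omega)\,\frac1{16\delta}\,\frac{2h(\omega_0)}N\le\frac t8$$

to $\Sigma$.

For fixed $\omega$, let $e(y)$ be the number of light times with $\omega_j=y$, and let $J_\omega=\sum_{i<\zeta}e(X_i)$. Whenever $e(y)>0$ we have $(G_Ue)(y)\le16\,\delta\mathcal E(\omega)$. The Markov property then gives

$$\mathbb EJ_\omega^2\le2\,\mathbb E\sum_{i<\zeta}e(X_i)(G_Ue)(X_i)\le32\,\delta\mathcal E(\omega)\,\mathbb EJ_\omega .$$

Also $\sum_\omega\mu(\omega)\mathbb EJ_\omega\le t$, because the probes marked at a given unit have total weight at most $1$. By the Cauchy–Schwarz inequality, the light times contribute at most

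$$\mathbb E\sum_{\omega\text{ new}}\mu(\omega)J_\omega\le\Big(\Delta_\Psi\sum_\omega\mu(\omega)\frac{\mathbb EJ_\omega^2}{\delta\mathcal E(\omega)}\Big)^{1/2}\le(32\,t\,\Delta_\Psi)^{1/2}\le\frac t8+64\Delta_\Psi .$$

Thus $\Sigma\le t/4+64\Delta_\Psi$. Comparing with (15) proves the claim. ∎

**Theorem B.4.** *Every non-amplifying network satisfies $\mathbb P(S\ge n)\le\Theta(n)\le10^3\Phi(n)$ for $1\le n\le N$.*

*Proof.* The first inequality is immediate. For the second, run Wilson's algorithm from $m=\lceil N/n\rceil\le2N/n$ independent uniform units. Apply Proposition B.3 to each walk, conditionally on the earlier ones. The increments of $\Lambda$ and $\Psi$ telescope, so the expected total length is at most $84m/\delta+520R(q)$.

An assembly of size $S$ contains one of the $m$ units with probability at least $1-e^{-S/n}\ge(1-e^{-1})\min(1,S/n)$. For $q\le1$ we have $1/\delta\le2/q$, and Lemma A.3 yields

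$$\operatorname{tr}M\cdot\Theta(n)\le1.6\Big(\frac{336N}{nq}+520R(q)\Big).$$

For $q\ge1$, the entrywise bound $K\ge\delta\mathbb 1$ gives $R(q)\ge\operatorname{tr}M\ge\operatorname{tr}M\cdot\Theta(n)$. Take the infimum over $q$. ∎

### C. Lower bound for uniform networks

In this section $W$ is $\kappa$-uniform. For $q\ge0$ put $r=\varepsilon+q$. The matrix $P_q=rM_q$ is doubly stochastic, and its rows and columns have squared norms between $1/(\kappa\nu(q))$ and $\kappa/\nu(q)$. The function $\nu$ is continuous, takes values in $[1,N]$, and tends to $1$ as $q\to\infty$.

The network $W'=W/(1+q)$ has root probability $\varepsilon'=r/(1+q)$ and Green function $G=P_q/\varepsilon'$. Let $T(x)$ be the tree containing $x$ in $F(W')$. The following intersection estimate is of a standard type; see [23] for transitive chains.

**Lemma C.1.** $\ \mathbb E|T(x)|\le16\kappa^2\nu(q)$.

*Proof.* Let $X$ and $Y$ be independent $W'$-walks from $x$ and $y$. By Wilson's algorithm, $\mathbb P(y\in T(x))\le\mathbb P(X\cap Y\ne\emptyset)$.

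Put $b(v)=\sum_zG(v,z)^2$ and $J_i=\sum_{j\ge i}G(X_i,X_j)$. Given the walk up to time $i$, with $X_i=v$, the variable $J_i$ has mean $b(v)$. Its second moment is at most

$$2\sum_zG(v,z)^2\sum_{z'}G(z,z')G(v,z')\le2\,b(v)\,b_{\max}.$$

Call $i$ *rich* if $J_i\ge b_{\min}/2$. By the Paley–Zygmund inequality, this has conditional probability at least $1/(8\kappa)$.

Given $Y$, the first entrance of $X$ into the range of $Y$ is a stopping time. So $Y$ visits some $X_i$ with $i$ rich with probability at least $\mathbb P(X\cap Y\ne\emptyset)/(8\kappa)$. Now condition on $X$ and stop $Y$ at its first such visit. From then on, the expected number of pairs $(j,j')$ with $X_j=Y_{j'}$ is at least $b_{\min}/2$. Hence

$$\sum_zG(x,z)G(y,z)\ge\frac{b_{\min}}{16\kappa}\,\mathbb P(X\cap Y\ne\emptyset).$$

The left side sums over $y$ to $\varepsilon'^{-2}$, and $\varepsilon'^2b_{\min}\ge1/(\kappa\nu(q))$. ∎

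**Lemma C.2.** *For all $q\geq0$ and $n\geq1$,*

$$\operatorname{tr}M\cdot\Theta(n)\ge\frac N{r\,\big(n+16\kappa^2\nu(q)\big)}.$$

*Proof.* Count the trees of $F(W')$ once by their roots and once by their members. For any function $f$ this gives

$$\sum_k\varepsilon'G(k,k)\,\mathbb Ef(|T_k(W')|)=\sum_x\mathbb E\frac{f(|T(x)|)}{|T(x)|}. \tag{16}$$

Take $f(S)=\min(1,S/n)$, so that $f(S)/S\ge1/(n+S)$. By Jensen's inequality and Lemma C.1, the right side is at least $N/(n+16\kappa^2\nu(q))$. The left side is at most $r\operatorname{tr}M\cdot\Theta(n)$, by $\varepsilon'\le r$, $G\le M$ and Lemma A.2. ∎

**Theorem C.3.** *Every $\kappa$-uniform network satisfies (5), and $\mathbb ES^2/\mathbb ES\asymp n_c$.*

*Proof.* Letting $q\to\infty$ gives $\Phi(1)\le2$, which settles the first bound for $n=1$. For $1<n\le n_c$, choose $q\ge0$ with $\nu(q)=n$. By Lemma C.2,

$$r\|M_q\|^2=\frac N{nr}\le17\kappa^2\operatorname{tr}M\cdot\Theta(n). \tag{17}$$

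Let $A$ be $P_q^2$ or $P_qP_q^T$. This matrix is stochastic, and by the Cauchy–Schwarz inequality its entries are at most $\kappa/n$. Since $M_{xk}=M_{kk}\mathbb P_k(x\in I)$,

$$\operatorname{tr}(MA)=\sum_kM_{kk}\,\mathbb E_k\sum_{x\in I}A_{kx}\le\kappa\operatorname{tr}M\cdot\Theta(n). \tag{18}$$

Entrywise we have $M_r\le M_q$ and $M=M_q+qMM_q\le M_q+MP_q$. Therefore

$$R(r)\le\operatorname{tr}\big[M(P_q+P_q^T)\big]\le2r\|M_q\|^2+\operatorname{tr}\big[M(P_q^2+P_qP_q^T)\big].$$

Use $r$ as the parameter in (3). Then (17) and (18) give $\Phi(n)\le(51\kappa^2+2\kappa)\Theta(n)$, which implies the first bound in (5).

The function $R(q)/q$ is non-increasing. Replacing $q$ by $\sqrt\lambda\,q$ in (3) therefore shows, for any network, that

$$\lambda^{-1/2}\Phi(n)\le\Phi(\lambda n)\le\Phi(n)\qquad(\lambda\ge1). \tag{19}$$

Distinguishing $S<n$ from $S\ge n$ gives $\Theta(\lambda n)\le\Theta(n)/\lambda+\mathbb P(S\ge n)$. For $\lambda n\le n_c$ it follows that

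$$\mathbb P(S\ge n)\ge\Big(\frac1{53\kappa^2\sqrt\lambda}-\frac{10^3}\lambda\Big)\Phi(n).$$

A large $\lambda$, depending only on $\kappa$, makes the bracket positive. With Theorem B.4 this proves the second part of (5), with $c=1/\lambda$.

Finally, (16) at $q=0$ gives $\mathbb ES=N/(\varepsilon\operatorname{tr}M)$ and, with Lemma C.1, $\mathbb ES^2\le16\kappa^2n_c\,\mathbb ES$. If $cn_c\ge1$, then (5), (4) and (17) give

$$\mathbb P(S\ge cn_c)\gtrsim\Phi(n_c)\gtrsim\Theta(n_c)\gtrsim\mathbb ES/n_c,$$

so $\mathbb ES^2\gtrsim n_c\,\mathbb ES$. If $cn_c<1$, this follows from $S^2\ge S$. ∎

### D. Evaluation of the law

**Corollary D.1.** *Formulas (6), (7) and (11) hold under the assumptions stated with them.*

*Proof.* For symmetric $W$ we have $R(q)=2\sum_iqm_i^2/(1+qm_i)$. Hence

$$\operatorname{tr}M\cdot\Phi(n)\asymp\inf_{q>0}\Xi(q),\qquad\Xi(q)=\frac pq+\sum_i\min(m_i,qm_i^2). \tag{20}$$

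What remains for (6) is an instance of Holmstedt's formula [24], which we verify directly. For the upper bound, use $\Xi\le p/q+\sum_{i\le p}m_i+q\sum_{i>p}m_i^2$ and optimize over $q$.

For the lower bound, $m_i\le1/q+\min(m_i,qm_i^2)$ gives $\sum_{i\le p}m_i\le\Xi$. Thus $\max(m_i,1/q)\le\Xi/p$ for $i>p$. Since $m_i^2=\max(m_i,1/q)\min(m_i,qm_i^2)$, we obtain $p\sum_{i>p}m_i^2\le\Xi^2$. This proves (6).

Under the hypothesis of (7), comparing sums with integrals gives $n_c\asymp\varepsilon^{-d/2}$ for $d<4$, $n_c\asymp\varepsilon^{-2}/\log(1/\varepsilon)$ for $d=4$, and $n_c\asymp\varepsilon^{-2}$ for $d>4$. After division by $N$, the numerator of (6) is comparable to

$$\int_0^{1/n}\frac{dx}{\varepsilon+x^{2/d}}+\Big(\frac1n\int_{1/n}^1\frac{dx}{(\varepsilon+x^{2/d})^2}\Big)^{1/2}.$$

The denominator becomes comparable to $\log(1/\varepsilon)$ for $d=2$ and to $1$ for $d>2$. Evaluating the integrals for $n\le cn_c$ gives (7).

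For the planar network, the eigenvalue of $\mathbb 1-W$ at wave vector $k\in(-\pi,\pi]^2$ is $\varepsilon$ plus $(1-\varepsilon)$ times the average of $1-\cos(k\cdot x)$ over the coupling box. This average is comparable to $\min(1,l^2|k|^2)$. As $l^2/N\le\varepsilon$, we get

$$m_i\asymp1+(\varepsilon+l^2i/N)^{-1}.$$

This gives the stated $n_c$ and the denominator of (11). It also gives

$$\frac1N\sum_{i\le p}m_i\asymp\frac1n+\frac1{l^2}\log\Big(1+\frac{l^2}{n\varepsilon}\Big),\qquad\frac1N\Big(p\sum_{i>p}m_i^2\Big)^{1/2}\lesssim\frac1{\sqrt n}+\frac1{l^2}.$$

The logarithm is bounded below for $n\le n_c$. The two quantities sum to at least a constant times $n^{-1/2}$, because $m_i\ge1/2$. This proves (11). ∎

**Corollary D.2.** *A $\kappa$-uniform network with (8) satisfies (9). Moreover $\Theta(n)\lesssim n^{1/\gamma-1}$ for all $n>0$.*

*Proof.* We have $M=M_q+\int_0^qM_x^2\,dx$, and $qM_q$ has operator norm at most $1$. Therefore

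$$q\|M_q\|^2\le R(q)\le4\int_0^q\|M_x\|^2\,dx .$$

By (8), $\|M_x\|^2\asymp N(\varepsilon+x)^{\gamma-2}$ for $x\leq 1$. So $R(q)\lesssim Nq^{\gamma-1}$ for $q\le1$, and the reverse bound holds for $\varepsilon\le q\le1$. Also $N\le\operatorname{tr}M\le R(1)\lesssim N$.

The choice $q=n^{-1/\gamma}$ gives $\Phi(n)\lesssim n^{1/\gamma-1}$. For the reverse bound let $n\le n_c\asymp\varepsilon^{-\gamma}$, and distinguish three ranges.

- If $q<\varepsilon$, then $1/(nq)\ge1/(n\varepsilon)\gtrsim n^{1/\gamma-1}$.
- If $\varepsilon\le q\le1$, then $1/(nq)+q^{\gamma-1}\ge n^{1/\gamma-1}$.
- If $q>1$, then $R(q)\ge\operatorname{tr}M$.

Now apply (4) and (5). The bound on $\Theta$ is trivial for $n<1$, and for $n>N$ it follows from $\Theta(n)=(N/n)\Theta(N)$. ∎

**Corollary D.3.** *The classification in Section IV C holds.*

*Proof.* By (19), $\Phi/\Phi(1)$ is admissible, and $10^{-3}\le\Phi(1)\le2$. With (5) this proves the first half.

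Conversely, let $f$ be admissible, and extend it beyond $n_0$ proportionally to $n^{-1/4}$. Put $b_0=1$ and $f_a=f(b_a)$. Let $b_{a+1}$ be the smallest power of $4$ above $b_a$ such that

$$f(b_{a+1})\le f_a/2\qquad\text{and}\qquad\sqrt{b_{a+1}}\,f(b_{a+1})\ge2\sqrt{b_a}\,f_a .$$

One of these conditions fails at $b_{a+1}/4$. It follows that

$$f(n)\le4\max\big(f_{a+1},\,f_a\sqrt{b_a/n}\big)\qquad(b_a\le n\le b_{a+1}). \tag{21}$$

Take $N=b_A$ units arranged in nested modules of sizes $b_a$. Let $\Pi_a$ be the matrix that averages over the modules of size $b_a$. The numbers $x_a=b_af_a$ increase from $x_0=1$. Define

$$W=\sum_{a=1}^A\Big(\frac1{x_{a-1}}-\frac1{x_a}\Big)\Pi_a .$$

This network is undirected and vertex-transitive, with $\varepsilon=1/x_A$. The matrix $M$ has the eigenvalues $x_a$, with multiplicities between $3N/(4b_a)$ and $N/b_a$. Hence $\operatorname{tr}M\asymp N$ and $n_c\ge3N/4$. Choose $A$ so large that $cn_c\ge n_0$. By (20),

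$$\Phi(n)\asymp\inf_{q>0}\Big\{\frac1{nq}+\sum_a\min\big(f_a,\,qb_af_a^2\big)\Big\}.$$

Take $q=1/(nf(n))$. Use the first entry of the minimum for $b_a>n$ and the second for $b_a\le n$. Both sums are dominated by geometric series, so $\Phi(n)\lesssim f(n)$. For every $q$ and $a$, the braces are at least $f_a\min(1,\sqrt{b_a/n})$. By (21), $\Phi(n)\gtrsim f(n)$. Now apply (5). ∎

### E. Avalanche durations

**Theorem E.1.** *Let $W$ be vertex-transitive and satisfy (8). Then $\mathbb P(D>t)\lesssim t^{1-\gamma}$ for $t\ge1$. If also $\operatorname{tr}M^2\le AN$, then (10) holds, with constants that may depend on $A$.*

*Proof.* It suffices to consider integer $t$. For the first claim we use a recursion in the manner of [25,13]. Put $Q(t)=\mathbb P(D>t)$. Let $Z$ contain each unit independently with probability $1-e^{-1/n}$. Then

$$\mathbb P(T_k\cap Z\ne\emptyset)\le\Theta(n),\qquad\mathbb E\big[|T_k|;\,T_k\cap Z=\emptyset\big]\le n\Theta(n).$$

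If $D>2t$, then at least $t$ units of $T_k$ have a descendant $t$ levels below them.

Fix a unit $x$, and condition on $Z$ and on the branches of $F(W^{\{k\}})$ from $Z\cup\{x\}$. Let $U$ be their vertex set. These data determine the event $\{x\in T_k,\ T_k\cap Z=\emptyset\}$. On this event $k\in U$, no other unit of $U$ descends from $x$, and the remaining parents are distributed as in $F(W^U)$. By Lemma A.2 and transitivity, $x$ has a descendant $t$ levels below it with conditional probability at most $Q(t)$. Markov's inequality gives

$$Q(2t)\le\Theta(n)+\frac{n\Theta(n)}t\,Q(t).$$

By Corollary D.2 we can take $n=(ct)^\gamma$ with $n\Theta(n)\le t/4$. Then $Q(2t)\le Ct^{1-\gamma}+Q(t)/4$. As $\gamma\le2$, induction over powers of $2$ proves the first claim.

Now assume $\operatorname{tr}M^2\le AN$. Each term (12) is then at most $(M^2)_{vv}\le A$. For $U=\emptyset$, equation (13) and Markov's inequality give

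$$\mathbb P(|\mathrm{LE}(X)|\le t)\le2\,\mathbb P(\zeta\le2At)\le4At\varepsilon .$$

The left side is the probability that a given unit lies in the first $t$ levels of its tree in $F(W)$. Count these units by their roots, as in (16), and use $\operatorname{tr}M\ge N$. This shows that the first $t$ generations of an avalanche contain at most $4At$ units on average. In particular

$$\mathbb E[S;\,D\le t]\le4At. \tag{22}$$

Put $n=(C_1t)^\gamma$. For $t\le c/\varepsilon$, formula (9) gives $\mathbb P(S\ge n)\ge c'C_1t/n$, while (22) gives $\mathbb P(S\ge n,\,D\le t)\le4At/n$. Fix $C_1$ large, and then $c$ small. We obtain $\mathbb P(S\ge n,\,D>t)\gtrsim t^{1-\gamma}$. Since $\gamma>1$, the first claim lets us choose $C$ so large that

$$\mathbb P(S\ge n,\ t<D\le Ct)\gtrsim t^{1-\gamma}.$$

Thus $\mathbb P(D>t)$ and $\mathbb P(t<D\le Ct)$ are both comparable to $t^{1-\gamma}$. The same bound gives $\mathbb E[S;\,t<D\le Ct]\gtrsim t$, and (22) gives the matching upper bound. Taking the quotient proves (10). ∎
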